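# PONTRYAGIN'S PRINCIPLE WITH FINITELY MANY DIRAC MEASURES FOR RANDOMLY PERTURBED PARABOLIC BOUNDARY CONTROL PROBLEMS WITH INTERIOR STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of a semilinear parabolic equation in $n$ space dimensions, with a pointwise state constraint on a compact set away from the controlled boundary. The coefficients are bounded and measurable, the control set is arbitrary, and no convexity is assumed. The control is additively separated from the state in the boundary terms, and the interior nonlinearity and the constraint function are of class $C^{1,1}$ in the state. The cost is perturbed by a linear term of size $\varepsilon$, given by a nondegenerate Gaussian field whose paths may be of class $C^\infty$. We prove that, for almost every level of the constraint, almost surely every optimal control satisfies the qualified Pontryagin principle with a multiplier that is a finite sum of Dirac measures. Outside small sets of levels and perturbations, $C\log^{n+1}(1/\varepsilon)$ Dirac measures suffice. The underlying estimate for stable problems has the optimal exponent $n+1$.

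**Key words.** Pontryagin principle, boundary control, semilinear parabolic equations, state constraints, Dirac measures, metric entropy

**AMS subject classifications.** 49K20, 35K20, 90C34

## 1. Introduction

When the state of a parabolic equation must satisfy an inequality at every point of a compact set, the Lagrange multiplier is a Borel measure. Pontryagin's principle was established in this form by Hu and Yong [14], Casas [7], and Raymond and Zidani [19]. The result of [7] covers boundary controls, measurable coefficients, and arbitrary control sets. By means of a stability condition used by Bonnans and Casas [5], it is shown there that the principle is qualified for almost every level of the constraint. About the measure itself, the principle gives only its sign and a set containing its support. It is remarked in [7, Example 3.3] that it may be a combination of Dirac measures. Our question is whether this is the exception or the rule.

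With finitely many control parameters, a finitely supported multiplier is provided by Carathéodory's theorem; see Bonnans and Shapiro [6] and Merino, Neitzel, and Tröltzsch [17]. The number of points is bounded by the number of parameters, so this says nothing about controls that are functions. For distributed controls, Casas, Mateos, and Vexler [10] and Christof and Vexler [11] obtained results in the opposite direction: under compatibility conditions, the multiplier is more regular than a general measure. The recent second order theory [8], [9] works with Borel measures. We know of no published theorem giving finitely supported multipliers for a general class of nonconvex boundary control problems.

We show that, away from the controlled boundary, finite sums of Dirac measures are the rule. The constraint is left as it is, and may be a constant bound. Only the cost is perturbed; for a tracking functional, a small random function is added to the target. For almost every level, there is then almost surely a multiplier with finitely many points in the region considered. For stable problems their number is, with high probability, at most of order $\log^{n+1}(1/\varepsilon)$, where $\varepsilon$ is the size of the perturbation. An example shows that this order is attained and that some perturbation is necessary.

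The proof rests on a volume argument. We displace the perturbation in the direction of its own multiplier. This map is injective, even for nonconvex problems, and it expands volume by a factor exponential in the number of independent active constraints. For a Gaussian measure such an expansion can occur only on a rare event, provided that the displacements form a set of small metric entropy. We deduce this property from the De Giorgi–Nash estimates. Ekeland's principle and the diffuse perturbations of [7] then give the minimum condition.

Several ingredients have antecedents. The dilation of normal cones is the mechanism of Steiner's formula, and Gaussian averages of dimensions of faces have been studied for projections onto convex cones [2], [18]. Generic optimality conditions go back to Spingarn and Rockafellar [21], and estimates in terms of the size of a random perturbation to Spielman and Teng [20]. Our entropy bound resembles those for analytic functions [15], and the iteration over shrinking domains was used for linear equations with measurable coefficients by Bebendorf and Hackbusch [3].

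We do not assert that the multiplier is unique or that the active set is finite. As in [7], existence of an optimal control is not addressed. Compared with [7], we consider only a pointwise inequality constraint, and we require separated boundary terms and two Lipschitz conditions.

Section 2 describes the problem and section 3 states the results. Sections 4 and 5 contain the estimates for the equation and the volume argument. The principle is proved in section 6, and the example is given in section 7.

## 2. Setting of the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open set with Lipschitz boundary $\Gamma$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$, and let $\mathcal K$ be a metric space. We write $p=(x,t)$ and often omit this variable. The state equation and the cost are

$$
\begin{cases}\partial_ty+Ay+a_0(p,y)=0&\text{in }\Omega_T,\\ \partial_{\nu_A}y=f_0(p,y)+f_1(p,u)&\text{on }\Sigma_T,\\ y(\cdot,0)=y_0\in C(\bar\Omega),\end{cases}\tag{2.1}
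$$

$$
J(u)=\int_{\Omega_T}L(p,y_u)+\int_{\Sigma_T}\big[l_0(p,y_u)+l_1(p,u)\big].
$$

The set $\mathcal U$ of controls consists of the measurable $u:\Sigma_T\to\mathcal K$ for which $f_1(\cdot,u)$ and $l_1(\cdot,u)$ are measurable. We make the following assumptions.

**(H1)** $Ay=-\sum_j\partial_j\big(\sum_ia_{ij}\partial_iy+b_jy\big)+\sum_jd_j\partial_jy+c_0y$ is uniformly elliptic, with coefficients in $L^\infty(\Omega_T)$, and $\partial_{\nu_A}$ is its conormal derivative.

**(H2)** The functions $a_0,f_0,L,l_0$ are measurable in $p$ and of class $C^1$ in $y$, with $\partial_yf_0\le0$ and $a_0(p,y)y\ge-C(1+y^2)$. For $y$ in a bounded set, and uniformly in $p$ and $u$:

- $a_0,\partial_ya_0,f_0,\partial_yf_0,f_1$ are bounded;
- $L,\partial_yL,l_0,\partial_yl_0,l_1$ are dominated by integrable functions of $p$;
- $\partial_ya_0$ is Lipschitz in $y$.

**(H3)** $K\subset\bar\Omega_T$ is compact, $g$ and $\partial_yg$ are continuous on $K\times\mathbb R$, and $\partial_yg$ is locally Lipschitz in $y$, uniformly in $p$.

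Let $Y=C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega))$, and set

$$
\mathcal L_c=\partial_t+A+c,\qquad c_y=\partial_ya_0(\cdot,y).
$$

For $u,v\in\mathcal U$ and $y=y_u$, let $z=z_{u,v}$ solve

$$
\mathcal L_{c_y}z=0,\qquad \partial_{\nu_A}z=\partial_yf_0(y)z+f_1(v)-f_1(u),\qquad z(\cdot,0)=0,\tag{2.2}
$$

and put

$$
z^0_{u,v}=\int_{\Omega_T}\partial_yL(y)z+\int_{\Sigma_T}\big[\partial_yl_0(y)z+l_1(v)-l_1(u)\big].
$$

Ekeland's distance $d_E(u,v)$ is the measure of $\{u\ne v\}$.

**PROPOSITION 2.1** (Casas [7, Theorems 5.1 and 5.2]). *Equation (2.1) has a unique solution $y_u\in Y$, bounded in $Y$ independently of $u$. The space $(\mathcal U,d_E)$ is complete, and $u\mapsto y_u$ is continuous. Given $u,v\in\mathcal U$, there are $u_\rho\in\mathcal U$, $0<\rho<1$, with $d_E(u_\rho,u)\le\rho|\Sigma_T|$ and*

$$
y_{u_\rho}=y_u+\rho z_{u,v}+o(\rho)\ \text{ in }Y,\qquad J(u_\rho)=J(u)+\rho z^0_{u,v}+o(\rho).
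$$

Let $\xi$ be a centered Gaussian random element of $L^2(\Omega_T)$. Its Cameron–Martin space $H\subset L^2(\Omega_T)$ has scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For an orthonormal basis $(e_i)$ of $H$, we have $\xi=\sum\xi_ie_i$ almost surely in $L^2(\Omega_T)$, with independent standard normal variables $\xi_i$; see [4]. We assume the following nondegeneracy.

**(H4)** There is $C_H$ such that every cylinder $B_r(x)\times(t-r^2,t)\subset\Omega_T$ carries a probability density $h\in H$ with $\|h\|\le C_H\exp(C_Hr^{-1/2})$.

*Example 2.2.* Let $\xi$ be the restriction of a stationary field on $\mathbb R^{n+1}$ with integrable spectral density $\varsigma(\omega)\ge c\exp(-|\omega|^{1/8})$. Then $\|h\|^2\le C\int|\hat h|^2/\varsigma$. A fixed Gevrey bump, rescaled to a radius of order $r^2$, satisfies $|\hat h(\omega)|\le C\exp(-cr|\omega|^{1/2})$, and (H4) follows. This covers the Matérn fields of every order. For $\varsigma(\omega)=\exp(-|\omega|^{1/8})$ the paths are of class $C^\infty$.

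Given $\varepsilon>0$, $\delta\in\mathbb R$, and a closed set $\mathcal B\subset C(\bar\Omega_T)$, we consider

$$
(\mathrm P_\delta)\qquad\begin{cases}\text{Minimize }J_\xi(u)=J(u)-\varepsilon\displaystyle\int_{\Omega_T}\xi\,y_u,\\ u\in\mathcal U,\quad y_u\in\mathcal B,\quad g(p,y_u(p))\le\delta\quad\forall p\in K.\end{cases}
$$

The main case is $\mathcal B=C(\bar\Omega_T)$; other sets serve only to treat local solutions. A feasible $\bar u$ is a *strong local solution* if it is optimal among the feasible controls whose states are uniformly close to $y_{\bar u}$.

*Example 2.3.* If $L=\frac12(y-y_d)^2$, then $J_\xi$ is, up to a constant, the cost with target $y_d+\varepsilon\xi$. The choices $g=y$ and $g=y^2$ give constant unilateral and bilateral bounds.

## 3. The Pontryagin principle with finitely many Dirac measures

Let $\bar u$ be feasible, with state $\bar y$. A *multiplier* for $\bar u$ is a finite measure $\mu\ge0$, supported in $\{p\in K:g(p,\bar y(p))=\delta\}$, such that the solution of

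$$
\begin{cases}-\partial_t\varphi+A^*\varphi+c_{\bar y}\varphi=\partial_yL(\bar y)-\varepsilon\xi+\partial_yg(\bar y)\mu|_{\Omega_T},\\ \partial_{\nu_{A^*}}\varphi=\partial_yf_0(\bar y)\varphi+\partial_yl_0(\bar y)+\partial_yg(\bar y)\mu|_{\Sigma_T},\\ \varphi(T)=\partial_yg(\bar y)\mu|_{\bar\Omega\times\{T\}}\end{cases}\tag{3.1}
$$

satisfies

$$
\int_{\Sigma_T}\big[l_1(\bar u)+\varphi f_1(\bar u)\big]=\min_{v\in\mathcal U}\int_{\Sigma_T}\big[l_1(v)+\varphi f_1(v)\big].\tag{3.2}
$$

This is the strong, or qualified, principle of [7]. Under either of the conditions (A1), (A2) of [7, Theorem 3.1], it yields pointwise minimization of the Hamiltonian. Equation (3.1) is understood by transposition, as in [7, sections 6 and 7]. Testing it with $z_{\bar u,v}$ shows that (3.2) is equivalent to

$$
z^0_{\bar u,v}-\varepsilon\int_{\Omega_T}\xi\,z_{\bar u,v}+\int_K\partial_yg(\bar y)\,z_{\bar u,v}\,d\mu\ge0\qquad\forall v\in\mathcal U.\tag{3.3}
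$$

Let $V(\delta)=\inf(\mathrm P_\delta)$. A feasible problem $(\mathrm P_\delta)$ is called *$q$-stable* if

$$
V(\delta)-V(\delta')\le q(\delta'-\delta)\qquad\forall\delta'>\delta.
$$

Since $J_\xi$ is bounded, the strong stability of [7] amounts to $q$-stability for some $q$. For $\rho>0$ we write

$$
Q^\rho=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>\rho\}\times[0,T].
$$

**THEOREM 3.1.** *Assume (H1)–(H4) and let $d>0$. There are constants $C,c>0$, independent of $L$, $l_0$, $l_1$, and $\mathcal B$, with the following property. Let $\delta\in\mathbb R$, $0<\varepsilon\le1/2$, $q\ge1$, and let $m$ be an integer with*

$$
m\ge C\log^{n+1}(q/\varepsilon).
$$

*Then the following holds outside an event of probability at most $\exp(-c\,m^{(n+2)/(n+1)})$. If $(\mathrm P_\delta)$ is $q$-stable, every solution whose state is interior to $\mathcal B$ has a multiplier whose support contains at most $m$ points of $Q^d$.*

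If $K\subset Q^d$, the whole multiplier is therefore a sum of at most $m$ Dirac measures. The next result needs no stability hypothesis.

**THEOREM 3.2.** *Assume (H1)–(H4), and let $\mathcal B=C(\bar\Omega_T)$, $d>0$, and $0<\varepsilon\le1/2$.*

(i) *For almost every $\delta$, almost surely every strong local solution of $(\mathrm P_\delta)$ has a multiplier whose support meets $Q^d$ in a finite set.*

(ii) *Let $\delta$ lie outside a set of Lebesgue measure at most $\sqrt\varepsilon$, which depends on $\varepsilon$. With probability at least $1-C\sqrt\varepsilon$, every solution has a multiplier whose support contains at most $C\log^{n+1}(1/\varepsilon)$ points of $Q^d$. Here $C$ does not depend on $\varepsilon$ or $\delta$.*

The exponent in Theorem 3.1 cannot be lowered.

**THEOREM 3.3.** *For each $n\ge1$ there are a convex problem satisfying (H1)–(H3), with $K\subset Q^{1/2}$, and constants $q,c,\varepsilon_0>0$ with the following properties. If $0<\varepsilon\le\varepsilon_0$ and $\|\xi\|_{L^2}\le\varepsilon^{-1/2}$, then $(\mathrm P_0)$ is $q$-stable and has a unique solution, and the support of every multiplier has at least $c\log^{n+1}(1/\varepsilon)$ points. For $\xi=0$, no multiplier has finite support.*

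The proofs are given in sections 6 and 7.

## 4. Analysis of the state equation

Let $\mathcal Y=\{y_u:u\in\mathcal U\}$ and

$$
\mathcal D=\{z\in Y:\ z(\cdot,0)=0,\ \mathcal L_0z\in L^\infty(\Omega_T)\}.
$$

Choose $M$ with $|y|\le M$ for all $y\in\mathcal Y$. All potentials $c$ below are bounded by $\sup_{|y|\le M}|\partial_ya_0|$, and all constants are uniform in $c$. The difference of two states belongs to $\mathcal D$ and solves $\mathcal L_cz=0$ for such a potential.

We use two classical results; see [12] and [16, Chapter III].

First, a solution of $\mathcal L_cz=F$ with zero initial value, bounded $F$, and bounded conormal or Robin data is bounded in $L^2(0,T;H^1(\Omega))$ and in a Hölder space on $\bar\Omega_T$, in terms of the bounds on the data. Hence $\mathcal Y$ is relatively compact in $C(\bar\Omega_T)$. We write $\mathcal G_cF$ for the solution with zero conormal data. The operator $\mathcal G_c$ is bounded on $L^2$ and on $L^\infty$.

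Second, let $z$ be a local weak solution of $\mathcal L_cz=F$ with zero initial value, extended by zero to $t<0$. On the cylinders $\mathcal C_R(p)=B_R(x)\times(t-R^2,t]$ contained in its domain,

$$
\sup_{\mathcal C_{R/2}}|z|\le C\big(R^{-(n+2)/2}\|z\|_{L^2(\mathcal C_R)}+\|F\|_{L^\infty(\mathcal C_R)}\big),\tag{4.1}
$$

$$
\operatorname*{osc}_{\mathcal C_{\theta R}}z\le C\theta^\alpha\big(\|z\|_{L^\infty(\mathcal C_R)}+\|F\|_{L^\infty(\mathcal C_R)}\big),\qquad0<\theta\le\tfrac12,\tag{4.2}
$$

for some $\alpha>0$.

We call a subset of a normed space *thin*, with constant $C$, if for every $\eta\in(0,1/2]$ it can be covered by at most $\exp(C\log^{n+2}(1/\eta))$ sets of diameter at most $\eta$. Sums and Lipschitz images of thin sets are thin.

**LEMMA 4.1.** *Let $0<\rho<\rho'$, and let $\mathcal S$ be a bounded family of continuous functions on $Q^\rho$. Suppose that the difference of any two of them vanishes at $t=0$ and solves $\mathcal L_cz=0$ for some $c$. Then $\mathcal S$ is thin in $L^\infty(Q^{\rho'})$.*

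*Proof.* By a finite covering, it suffices to pass from $B_{2r}\times[0,T]$ to $B_r\times[0,T]$, where the balls are concentric. Let $r\le\sigma-h<\sigma\le2r$, and fix $\theta$ such that $C\theta^\alpha\le1/4$ in (4.2).

For $R=h,2h,4h,\dots$, consider the points of $B_\sigma\times[0,T]$ whose distance to the lateral boundary lies in $[R,2R]$. They can be covered by $CR^{-(n-1)}R^{-2}$ cylinders $\mathcal C_{\theta R}(p)$ with $p$ in the same layer. Summing over $R$, we get a set $P$ of at most $Ch^{-n-1}$ points such that every difference $z$ satisfies

$$
\sup_{B_{\sigma-h}\times[0,T]}|z|\le\max_P|z|+\tfrac14\sup_{B_\sigma\times[0,T]}|z|.
$$

Take a subfamily of diameter at most $D$ on the larger cylinder, and sort its members by their values on $P$, with precision $D/4$. This gives at most $4^{\#P}$ classes, each of diameter at most $D/2$ on the smaller cylinder. After $k$ such steps with $h=r/k$, there are at most $\exp(Ck^{n+2})$ classes of diameter at most $C2^{-k}$. $\square$

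Define $W:L^2(\Omega_T)\to H$ by

$$
\langle Wz,h\rangle=\int_{\Omega_T}zh\qquad\forall h\in H.
$$

By (H4), $W$ is injective on continuous functions. Let $\Pi^\rho$ be the orthogonal projection of $H$ onto the subspace of functions vanishing outside $Q^\rho$. Then $\|\Pi^\rho Wz\|\le C\|z\|_{L^2(Q^\rho)}$. For solutions there is a weighted converse.

**LEMMA 4.2.** *Let $\rho>0$ and $\varrho(x)=\operatorname{dist}(x,\Gamma)-\rho$. There are $\Lambda,C>0$ such that, with $\|z\|_X=\|e^{-\Lambda/\varrho}z\|_{L^\infty(Q^\rho)}$,*

$$
\|z\|_X\le C\big(\|\Pi^\rho Wz\|+\|\mathcal L_cz\|_X\big)\qquad\forall z\in\mathcal D.
$$

*Proof.* Let $\Lambda\ge\operatorname{diam}\Omega$, $p=(x,t)\in Q^\rho$, and $R=\varrho(x)^2/(2\Lambda)$. Then $R\le\varrho(x)/2$, and $\Lambda/\varrho\le\Lambda/\varrho(x)+1$ on $B_R(x)$. By (4.2), there is $\theta$, independent of $\Lambda$, such that

$$
\operatorname*{osc}_{\mathcal C_{\theta R}(p)}z\le\tfrac12e^{\Lambda/\varrho(x)}\big(\|z\|_X+\|\mathcal L_cz\|_X\big).
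$$

If $t\le(\theta R)^2$, this bounds $|z(p)|$, because $z$ vanishes at time zero. Otherwise take the density $h$ given by (H4) for this cylinder. Then $|z(p)|$ is at most the oscillation plus $\|h\|\,\|\Pi^\rho Wz\|$. If $\Lambda\ge2C_H^2/\theta$,

$$
\|h\|\le C_H\exp\big(C_H\sqrt{2\Lambda/\theta}\,/\varrho(x)\big)\le C_He^{\Lambda/\varrho(x)}.
$$

Multiply by $e^{-\Lambda/\varrho(x)}$, take the supremum over $p$, and absorb $\frac12\|z\|_X$. $\square$

From now on $d$ is fixed, and we put

$$
Q_i=Q^{2^{-i}d},\qquad\Pi=\Pi^{d/16},\qquad K_1=\{p\in K:\operatorname{dist}(x,\Gamma)\ge d\}.
$$

Lemma 4.2, applied on $Q_4$, gives

$$
\|y-y'\|_{L^\infty(Q_3)}\le C\|\Pi W(y-y')\|\le C'\|y-y'\|_{L^\infty(Q_4)}\qquad\forall y,y'\in\mathcal Y.\tag{4.3}
$$

Next we represent point values of linearized states by elements of $H$.

**LEMMA 4.3.** *There are uniformly bounded elements $r(p,y)\in H$, for $p\in K_1$ and $y\in\mathcal Y$, such that:*

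(a) $|z(p)-\langle r(p,y),Wz\rangle|\le C\|\mathcal L_{c_y}z\|_{L^\infty(Q_3)}$ *for all $z\in\mathcal D$;*

(b) $\|r(p,y)-r(p,y')\|\le C\|y-y'\|_{L^\infty(Q_3)}^{1/2}$;

(c) *the absolutely convex hull of $\{r(p,y):p\in K_1\}$ is thin, with a constant independent of $y$.*

*Proof. Step 1. Representation in $L^2$.* Let $Z_c(Q_i)$ be the space of local weak solutions of $\mathcal L_cz=0$ that belong to $L^2(Q_i)$ and have zero initial value. It is closed in $L^2(Q_i)$ by Caccioppoli's inequality. By (4.1), evaluation at $p$ on $Z_c(Q_2)$ is represented by a uniformly bounded element $b(p,c)\in Z_c(Q_2)$. For $z\in\mathcal D$, the function $z-\mathcal G_c(1_{Q_2}\mathcal L_cz)$ belongs to $Z_c(Q_2)$. Therefore

$$
|z(p)-(b(p,c),z)_{L^2(Q_2)}|\le C\|\mathcal L_cz\|_{L^\infty(Q_2)}.\tag{4.4}
$$

Write $b=b(p,c)$, $b'=b(p,c')$, and $\eta=\|c-c'\|_{L^\infty(Q_2)}$. For $z\in Z_c(Q_2)$, put $\zeta=\mathcal G_{c'}(1_{Q_2}(c-c')z)$. Then $z+\zeta\in Z_{c'}(Q_2)$. Applying (4.1) to $z$ and then to $\zeta$, we get $\|\zeta\|_{L^2}+|\zeta(p)|\le C\eta\|z\|_{L^2}$. Hence

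$$
|(b'-b,z)|=|\zeta(p)-(b',\zeta)|\le C\eta\|z\|_{L^2}.
$$

Take $z=b$, and then exchange $c$ and $c'$. It follows that

$$
\|b-b'\|_{L^2(Q_2)}^2\le C\eta.\tag{4.5}
$$

Let $\mathcal T:Z_c(Q_2)\to Z_c(Q_1)$ be the restriction. By (4.1) and Lemma 4.1, it maps the unit ball onto a thin set. The same holds for $\mathcal T^*$, since both are compact operators between Hilbert spaces with the same singular values. Evaluation at $p\in K_1$ is uniformly bounded on $Z_c(Q_1)$. Thus all the $b(p,c)$ lie in the image of a fixed ball under $\mathcal T^*$, and their absolutely convex hull is thin, uniformly in $c$.

*Step 2. Passage to $H$.* Let $X$ be the weighted space of Lemma 4.2 on $Q_3$, and fix a potential $\hat c$. By that lemma, $(Wz,\mathcal L_{\hat c}z)\mapsto z$ is a well-defined bounded operator from a subspace of $H\times X$ into $X$. The space $X$ is isometric to $L^\infty(Q_3)$, so operators with values in $X$ extend from subspaces with the same norm (the Goodner–Nachbin theorem [1, section 4.3]). We obtain operators $R_1,R_2$, with norms at most some $C_1$ independent of $\hat c$, such that

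$$
z=R_1Wz+R_2\mathcal L_{\hat c}z\quad\text{in }Q_3\qquad\forall z\in\mathcal D.
$$

If $\|c-\hat c\|_{L^\infty(Q_3)}\le1/(2C_1)$, set $S_c=(I-R_2(\hat c-c))^{-1}R_1$. This operator is Lipschitz in $c$, and $\|z-S_cWz\|_X\le C\|\mathcal L_cz\|_X$.

The set $\mathcal Y$ is totally bounded in $L^\infty(Q_3)$, and $y\mapsto c_y$ is Lipschitz. A finite Lipschitz partition of unity therefore gives bounded operators $S_y:H\to L^2(Q_2)$, Lipschitz in $y\in L^\infty(Q_3)$, with

$$
\|z-S_yWz\|_{L^2(Q_2)}\le C\|\mathcal L_{c_y}z\|_{L^\infty(Q_3)}\qquad\forall z\in\mathcal D.
$$

Put $r(p,y)=S_y^*b(p,c_y)$. Then (a), (b), and (c) follow from (4.4), (4.5), and the end of Step 1. $\square$

The constraint can now be written, up to one quadratic term, as a supremum of affine functions on $H$. For $\kappa>0$ and $w\in H$, define

$$
\gamma_{p,y}(w)=g(p,y(p))+\partial_yg(p,y(p))\langle r(p,y),w-Wy\rangle-2\kappa\|\Pi(w-Wy)\|^2.
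$$

The function $\gamma_{p,y}(w)+2\kappa\|\Pi w\|^2$ is affine in $w$, with slope

$$
s(p,y)=\partial_yg(p,y(p))\,r(p,y)+4\kappa\Pi Wy.
$$

**PROPOSITION 4.4.** *There is $\kappa>0$ such that, for all $p\in K_1$ and $y,y'\in\mathcal Y$,*

$$
\gamma_{p,y}(Wy')\le g(p,y'(p))-\kappa\|\Pi W(y'-y)\|^2,\tag{4.6}
$$

*with equality if $y=y'$, and*

$$
\|s(p,y)-s(p,y')\|\le C\|\Pi W(y-y')\|^{1/2}.\tag{4.7}
$$

*Moreover, the set $S=\bigcup_{y\in\mathcal Y}\operatorname{conv}\{s(p,y):p\in K_1\}$ is thin in $H$.*

*Proof.* The function $z=y'-y$ satisfies $|\mathcal L_{c_y}z|\le Cz^2$ by (H2). Lemma 4.3(a), (H3), and (4.3) then give

$$
\big|g(p,y'(p))-g(p,y(p))-\partial_yg(p,y(p))\langle r(p,y),Wz\rangle\big|\le\kappa\|\Pi Wz\|^2
$$

for some $\kappa$. This proves (4.6). Inequality (4.7) follows from Lemma 4.3(b) and (4.3).

By Lemma 4.1, $\mathcal Y$ is thin in $L^\infty(Q_4)$. To cover $S$ with precision $\eta$, choose a net of $\mathcal Y$ with precision $c\eta^2$, apply Lemma 4.3(c) at each point of the net, and use (4.7) and (4.3). $\square$

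## 5. Random perturbations of finite-dimensional problems

Let $F:\mathbb R^k\to\mathbb R$ be continuous, with $F(w)/|w|\to\infty$ as $|w|\to\infty$. It need not be convex. Its conjugate $F^*$ is differentiable on a Borel set $\mathcal R$ of full measure. For $\zeta\in\mathcal R$, the function $F(w)-\zeta\cdot w$ has the unique minimizer $w(\zeta)=\nabla F^*(\zeta)$. Adding the two minimality inequalities gives

$$
(\zeta-\zeta')\cdot(w(\zeta)-w(\zeta'))>0\qquad\text{if }w(\zeta)\ne w(\zeta').\tag{5.1}
$$

Let $\Phi(w)=\max_i(s_i\cdot w+\beta_i)$ be a maximum of finitely many affine functions. Assume that there are Borel maps $\psi:\mathbb R^k\to\mathbb R^k$ and $\lambda:\mathbb R^k\to(0,\bar\lambda]$ such that

$$
\zeta=\psi(w(\zeta))+\lambda(w(\zeta))\,\mathbf s(\zeta),\qquad\mathbf s(\zeta)\in\partial\Phi(w(\zeta))\qquad\forall\zeta\in\mathcal R.\tag{5.2}
$$

This identity determines $\mathbf s$ as a Borel map. Let $\mathcal R_m$ be the set of $\zeta\in\mathcal R$ for which the polytope $\partial\Phi(w(\zeta))$ has dimension at least $m$.

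**LEMMA 5.1.** *For every $\tau>0$ and every Borel function $\phi\ge0$,*

$$
\int_{\mathcal R_m}\phi(\zeta+\tau\mathbf s(\zeta))\,d\zeta\le(1+\tau/\bar\lambda)^{-m}\int_{\mathbb R^k}\phi.
$$

*Proof.* Put $\Theta\zeta=\zeta+\tau\mathbf s(\zeta)$. If $w(\zeta)=w(\zeta')=w$, then (5.2) gives

$$
\Theta\zeta-\Theta\zeta'=(1+\tau/\lambda(w))(\zeta-\zeta').\tag{5.3}
$$

If $w(\zeta)\ne w(\zeta')$, then $(\Theta\zeta-\Theta\zeta')\cdot(w(\zeta)-w(\zeta'))>0$, by (5.1) and the monotonicity of $\partial\Phi$. Thus $\Theta$ is an injective Borel map, and so it sends Borel sets to Borel sets.

Partition $\mathcal R_m$ into the sets $\mathcal R^I$ on which the maximum defining $\Phi(w(\zeta))$ is attained exactly for $i\in I$. Let $N=\operatorname{span}\{s_i-s_j:i,j\in I\}$, so that $\dim N\ge m$. For $\zeta,\zeta'\in\mathcal R^I$, the vector $w(\zeta)-w(\zeta')$ is orthogonal to $N$. If also $\zeta-\zeta'\in N$, then (5.1) forces $w(\zeta)=w(\zeta')$.

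Fix $i\in I$. By (5.3), $\Theta$ maps each slice $\mathcal R^I\cap(\zeta+N)$ into $\zeta+\tau s_i+N$ by a homothety of ratio at least $1+\tau/\bar\lambda$. On $\mathbb R^k/N$ it acts as a fixed translation. Fubini's theorem gives

$$
\int_{\mathcal R^I}\phi\circ\Theta\le(1+\tau/\bar\lambda)^{-m}\int_{\Theta(\mathcal R^I)}\phi.
$$

The sets $\Theta(\mathcal R^I)$ are disjoint, and we sum over $I$. $\square$

For a compact set $S\subset\mathbb R^k$, let

$$
D_\eta(S)=\operatorname{conv}\{s-s':s,s'\in S,\ |s-s'|\le\eta\}.
$$

**PROPOSITION 5.2.** *Let $S\subset\mathbb R^k$ be compact and thin with constant $C_0$, let $\bar\lambda\ge2$, and let $\zeta$ be a standard Gaussian vector. Put*

$$
\ell=\big(m/(16C_0)\big)^{1/(n+1)},\qquad\eta=e^{-\ell}.
$$

*There is $C$, depending only on $C_0$ and $n$, such that $m\ge C\log^{n+1}\bar\lambda$ implies*

$$
\mathbb P\big(\zeta\in\mathcal R_m,\ \mathbf s(\zeta)\in S+D_\eta(S)\big)\le e^{-m\ell/32}.
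$$

*Proof.* Choosing $C$ large makes $\ell$ as large as needed and gives $\ell\ge8\log\bar\lambda$. Let $Z=\max\{\zeta\cdot h:h\in D_\eta(S)\}$. Dudley's entropy bound [22, Corollary 2.2.8] gives

$$
\mathbb EZ\le C\int_0^\eta\log^{(n+2)/2}(1/\sigma)\,d\sigma\le C\sqrt\eta.
$$

Since $Z$ is $\eta$-Lipschitz in $\zeta$, Gaussian concentration [4] gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2\eta^2)}$. Hence $\mathbb P(Z>\eta^{1/4})\le e^{-1/\eta}$.

Choose an $\eta$-net in $S$ with at most $\exp(C_0\ell^{n+2})=e^{m\ell/16}$ points. If $\mathbf s(\zeta)\in S+D_\eta(S)$, then $\mathbf s(\zeta)-s_0\in2D_\eta(S)$ for some point $s_0$ of the net.

Let $\phi_0$ be the standard Gaussian density and $\tau=\eta^{-1/4}$. For fixed $s_0$, consider the event

$$
\zeta\in\mathcal R_m,\qquad\mathbf s(\zeta)-s_0\in2D_\eta(S),\qquad Z\le\eta^{1/4}.
$$

On this event,

$$
\phi_0\big(\zeta+\tau(\mathbf s(\zeta)-s_0)\big)\ge\phi_0(\zeta)\,e^{-2\tau Z-2\tau^2\eta^2}\ge e^{-4}\phi_0(\zeta).
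$$

Lemma 5.1 with $\phi=\phi_0(\cdot-\tau s_0)$ bounds its probability by $e^4(\tau/\bar\lambda)^{-m}\le e^{4-m\ell/8}$. Summing over the net, the probability in the statement is at most

$$
e^{4-m\ell/16}+\exp(-e^\ell)\le e^{-m\ell/32}.\qquad\square
$$

This bound depends neither on the dimension $k$ nor on the number of affine functions.

## 6. Proof of the Pontryagin principle

*Proof of Theorem 3.1.* Fix $\delta,\varepsilon,q,m$. Let $\mathcal U_{\mathcal B}=\{u:y_u\in\mathcal B\}$, which is complete for $d_E$ and may be assumed nonempty. Put

$$
K_2=\{p\in K:\operatorname{dist}(x,\Gamma)\le d\},\qquad M_j(y)=\max_{p\in K_j}g(p,y(p)),\quad j=1,2.
$$

Terms associated with an empty $K_j$ are omitted.

*Step 1. Exact penalization.* On $\mathcal U_{\mathcal B}$ consider

$$
\mathcal J(u)=J_\xi(u)+q(M_1(y_u)-\delta)^++q(M_2(y_u)-\delta)^+.
$$

If $(\mathrm P_\delta)$ is $q$-stable, then $\mathcal J\ge V(\delta)$, so every solution minimizes $\mathcal J$.

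The value $\mathcal V(\xi)=\inf\mathcal J$ is a concave Lipschitz function of $\xi\in L^2(\Omega_T)$. Each $\xi_i$ has a density and is independent of the others. Thus, almost surely, $t\mapsto\mathcal V(\xi+te_i)$ is differentiable at $0$ for every $i$. If $y^*$ is a uniform limit of states of a minimizing sequence, then

$$
\mathcal V(\xi+te_i)\le\mathcal V(\xi)-\varepsilon t\langle Wy^*,e_i\rangle\qquad\forall t\in\mathbb R.
$$

This determines $Wy^*$, and hence $y^*$. By compactness, *almost surely the states of all minimizing sequences of $\mathcal J$ converge uniformly to the same limit.*

*Step 2. Finite-dimensional problems.* Let $E_k$ be the orthogonal projection of $H$ onto $H_k=\operatorname{span}\{e_1,\dots,e_k\}$, and let $\xi^k=\sum_{i\le k}\xi_ie_i$. Almost surely, $\xi^k\to\xi$ in $L^2$ and $\|\xi^k\|^2/k\to1$.

Let $I_k\subset K_1\times\mathcal Y$ be a product of finite $1/k$-nets, with the uniform norm on $\mathcal Y$. Let $K_2^k$ consist of the first $k$ points of a dense sequence in $K_2$. Define

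$$
G_k(w)=\max_{(p,y)\in I_k}\gamma_{p,y}(w),\qquad\pi_k(t)=\frac qk\log\big(1+e^{k(t-\delta)}\big),
$$

$$
P_k(y)=\frac qk\log\Big(1+\sum_{p\in K_2^k}e^{k(g(p,y(p))-\delta)}\Big).
$$

Then $0<\pi_k'<q$, and $\pi_k\to q(\cdot-\delta)^+$ uniformly. The functions $\gamma_{p,y}$ and $G_k$ are uniformly Lipschitz on bounded sets. By (4.6) and the equicontinuity of $\mathcal Y$,

$$
G_k(Wy)\to M_1(y),\qquad P_k(y)\to q(M_2(y)-\delta)^+,\qquad E_kWy\to Wy,\tag{6.1}
$$

uniformly on $\mathcal Y$.

Let $\mathcal A_k\subset\mathbb R\times H_k$ be the closure of

$$
\{(J(u)+P_k(y_u),\,E_kWy_u):u\in\mathcal U_{\mathcal B}\}.
$$

It is compact. For $w\in H_k$ put

$$
j_k(w)=\min_{(a,b)\in\mathcal A_k}\big[a+k^2\|w-b\|^2\big],
$$

and let $b_k(w)$ be the second component of the lexicographically first minimizer. This is a Borel function of $w$. None of these objects depends on $\xi$.

Almost surely, the function

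$$
j_k(w)+\pi_k(G_k(w))-\varepsilon\langle\xi^k,w\rangle,\qquad w\in H_k,\tag{6.2}
$$

has a unique minimizer $w_k$. The quadratic function associated with $b_k(w_k)$ majorizes $j_k$ and agrees with it at $w_k$. So $w_k$ remains a minimizer when $j_k$ is replaced by this quadratic. With $\lambda_k=\pi_k'(G_k(w_k))$, the first order condition is

$$
\varepsilon\xi^k=2k^2(w_k-b_k(w_k))+\lambda_k(\mathbf s_k-4\kappa E_k\Pi w_k),\qquad\mathbf s_k=\sum_i\theta_iE_ks(p_i,\tilde y_i).\tag{6.3}
$$

Here the sum is a convex combination over pairs $(p_i,\tilde y_i)\in I_k$ that are *active*, that is, attain the maximum defining $G_k(w_k)$.

This is the situation of section 5, with

$$
\zeta=\xi^k,\qquad F=(j_k+\pi_k\circ G_k)/\varepsilon,\qquad\Phi=G_k+2\kappa\|\Pi\,\cdot\|^2,\qquad\bar\lambda=q/\varepsilon.
$$

By Proposition 4.4, the sets $S_k=\overline{E_kS}$ are thin, uniformly in $k$. Let $\eta$ be as in Proposition 5.2, and let $\mathcal E_k$ be the event

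$$
\dim\partial\Phi(w_k)\ge m,\qquad\mathbf s_k\in S_k+D_\eta(S_k).
$$

That proposition and Fatou's lemma give

$$
\mathbb P\big(\liminf_k\mathcal E_k\big)\le\exp\big(-c\,m^{(n+2)/(n+1)}\big).
$$

The constants come from $S$ alone, so they do not depend on the cost or on $\mathcal B$.

For the rest of the proof, fix $\xi$ outside $\liminf_k\mathcal E_k$ and outside the null sets above. Suppose that $(\mathrm P_\delta)$ is $q$-stable, and let $\bar u$ be a solution whose state $\bar y$ is interior to $\mathcal B$. Constants may now depend on $\xi$.

*Step 3. Convergence.* Write $b_k=b_k(w_k)$. The numbers $\langle\xi^k,b_k\rangle$ are bounded, since $\langle\xi^k,E_kWy\rangle=\int\xi^ky$. Comparing $w_k$ with $E_kW\bar y$ in (6.2), and using $\pi_k\ge0$, we find

$$
k^2\|w_k-b_k\|^2\le C+\|\xi^k\|\,\|w_k-b_k\|.
$$

Therefore

$$
\|w_k-b_k\|\le C/k,\qquad\langle\xi^k,w_k-b_k\rangle\to0.\tag{6.4}
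$$

The continuous functional

$$
\Psi_k(u)=J(u)+P_k(y_u)+k^2\|w_k-E_kWy_u\|^2+\|b_k-E_kWy_u\|^2
$$

has infimum $j_k(w_k)$ on $\mathcal U_{\mathcal B}$. Ekeland's principle [13] provides $u_k\in\mathcal U_{\mathcal B}$, with state $y_k$, such that

$$
\Psi_k(u_k)\le j_k(w_k)+k^{-6},\qquad\Psi_k(u_k)\le\Psi_k(u)+k^{-1}d_E(u,u_k)\quad\forall u\in\mathcal U_{\mathcal B}.\tag{6.5}
$$

The first three terms of $\Psi_k$ always add up to at least $j_k(w_k)$. Hence

$$
\|b_k-E_kWy_k\|\le k^{-3}.\tag{6.6}
$$

By (6.1) and (6.4)–(6.6), the minimum of (6.2) is at least $\mathcal J(u_k)-o(1)$. Testing with $E_kW\bar y$ shows that it is at most $\mathcal J(\bar u)+o(1)$. Thus $(u_k)$ is a minimizing sequence of $\mathcal J$, and Step 1 yields

$$
y_k\to\bar y\ \text{ in }C(\bar\Omega_T),\qquad J(u_k)\to J(\bar u),\qquad w_k\to W\bar y.
$$

It follows that $\int_{\Sigma_T}l_1(u_k)\to\int_{\Sigma_T}l_1(\bar u)$. Passing to the limit in the weak form of (2.1) shows that $f_1(u_k)\to f_1(\bar u)$ weakly* in $L^\infty(\Sigma_T)$. These two facts use the separated form of the boundary terms. Together with the Hölder estimate and uniqueness for (2.2), they give

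$$
z_{u_k,v}\to z_{\bar u,v}\ \text{ in }C(\bar\Omega_T),\qquad z^0_{u_k,v}\to z^0_{\bar u,v}\qquad\forall v\in\mathcal U.\tag{6.7}
$$

*Step 4. The multiplier.* We have $G_k(w_k)\to M_1(\bar y)$. For an active pair, (4.6) gives

$$
G_k(w_k)\le g(p_i,\bar y(p_i))-\kappa\|\Pi W(\bar y-\tilde y_i)\|^2+o(1).
$$

Consequently, using (4.3), we have uniformly over the active pairs

$$
g(p_i,\bar y(p_i))\to M_1(\bar y),\qquad\|\Pi W(\tilde y_i-\bar y)\|+\|\tilde y_i-\bar y\|_{L^\infty(Q_3)}\to0.\tag{6.8}
$$

Compare $\mathbf s_k$ with $\sum_i\theta_iE_ks(p_i,\bar y)\in S_k$. By (4.7) and (6.8), $\mathbf s_k\in S_k+D_\eta(S_k)$ for all large $k$. Since $\xi\notin\mathcal E_k$ infinitely often, $\dim\partial\Phi(w_k)\le m-1$ along a subsequence. By Carathéodory's theorem, the sum in (6.3) can then be chosen with at most $m$ terms. Put

$$
\mu_k=\lambda_k\sum_i\theta_i\delta_{p_i},
$$

where $\delta_p$ is the Dirac measure at $p$.

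We also have $P_k'(y_k)z=\int\partial_yg(y_k)z\,d\nu_k$, where $\nu_k\ge0$ is carried by $K_2^k$ and

$$
\nu_k(K_2)\le q,\qquad\nu_k(\{p\})\le q\,e^{k(g(p,y_k(p))-\delta)}.\tag{6.9}
$$

Along a further subsequence, $\mu_k\to\mu'$ and $\nu_k\to\nu$ weakly*. The measure $\mu'$ is a sum of at most $m$ Dirac measures, and $\nu$ is supported in $K_2$. Hence the support of $\mu=\mu'+\nu$ contains at most $m$ points of $Q^d$.

Since $\#K_2^k\le k$, (6.9) shows that $\nu$ is supported where $g(\cdot,\bar y)=\delta$. If $M_1(\bar y)=\delta$, the same is true of $\mu'$ by (6.8). If $M_1(\bar y)<\delta$, then $\lambda_k\to0$ and $\mu'=0$.

*Step 5. The minimum condition.* Let $v\in\mathcal U$ and $z_k=z_{u_k,v}$. For large $k$, the state $y_k$ is interior to $\mathcal B$. We may therefore insert the perturbations of Proposition 2.1 in (6.5), divide by $\rho$, and let $\rho\to0$. With (6.6), this gives

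$$
z^0_{u_k,v}+\int\partial_yg(y_k)z_k\,d\nu_k-2k^2\langle w_k-b_k,Wz_k\rangle\ge-C/k.\tag{6.10}
$$

By (6.3), the last term on the left, including its sign, equals

$$
-\varepsilon\int_{\Omega_T}\xi^kz_k+\lambda_k\sum_i\theta_i\big\langle\partial_yg(p_i,\tilde y_i(p_i))\,r(p_i,\tilde y_i)+4\kappa\Pi(W\tilde y_i-w_k),\,E_kWz_k\big\rangle.
$$

Here $\Pi(W\tilde y_i-w_k)\to0$ by (6.8), and $E_kWz_k-Wz_k\to0$ by (6.7). Moreover,

$$
\mathcal L_{c_{\tilde y_i}}z_k=(c_{\tilde y_i}-c_{y_k})z_k\to0\quad\text{in }L^\infty(Q_3).
$$

Lemma 4.3(a) therefore gives $\langle r(p_i,\tilde y_i),Wz_k\rangle=z_k(p_i)+o(1)$, uniformly in $i$. Inequality (6.10) becomes

$$
z^0_{u_k,v}-\varepsilon\int_{\Omega_T}\xi^kz_k+\int_K\partial_yg(\bar y)z_k\,d(\mu_k+\nu_k)\ge-o(1).
$$

By (6.7), its limit is (3.3). The subsequence defining $\mu$ does not depend on $v$, so $\mu$ is a multiplier. $\square$

*Proof of Theorem 3.2.* First let $\mathcal B$ be any closed set that contains a state, and let $\delta_0$ be the infimum of the feasible levels. It does not depend on $\xi$, and only the levels $\delta>\delta_0$ matter. For these, $V$ is monotone in $\delta$ and continuous in $\xi$. Since $q$-stability can be tested with rational $\delta'$, it is a Borel condition on $(\delta,\xi)$.

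The total variation of $V$ on $(\delta_0,\infty)$ is at most $C(1+\|\xi\|_{L^2})$. At a level that is not $q$-stable, the uncentered maximal function of the measure $|dV|$ exceeds $q$. The weak type maximal inequality and Fubini's theorem give

$$
\int_{\delta_0}^\infty\mathbb P\big((\mathrm P_\delta)\text{ is not }q\text{-stable}\big)\,d\delta\le C/q.\tag{6.11}
$$

Thus, for almost every $\delta>\delta_0$, the problem is almost surely $q$-stable for some integer $q$. Apply Theorem 3.1 for each such $q$ and let $m\to\infty$. Do this for a countable family of closed balls $\mathcal B$ whose interiors form a base of $C(\bar\Omega_T)$. Every strong local solution solves the problem for one of these balls and has its state in the interior. This proves (i).

For (ii), take $\mathcal B=C(\bar\Omega_T)$ and $q=1/\varepsilon$. By Markov's inequality, the probability in (6.11) is at most $C\sqrt\varepsilon$ outside a set of levels of measure at most $\sqrt\varepsilon$. Now use Theorem 3.1 with $m=\lceil C'\log^{n+1}(1/\varepsilon)\rceil$ and $C'$ large. $\square$

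## 7. Optimality of the exponent

*Proof of Theorem 3.3.* Take

$$
\Omega=(-2,2)^n,\qquad T=3,\qquad K=[0,1]^{n-1}\times\{0\}\times[1,2],\qquad\mathcal K=[-1,1],
$$

with $g(p,y)=y$, $\mathcal B=C(\bar\Omega_T)$, and the state equation

$$
\partial_ty-\Delta y=0,\qquad\partial_\nu y=u,\qquad y(\cdot,0)=0.
$$

For a measure $\mu\ge0$ on $K$, and for $\xi\in L^2(\Omega_T)$, define functions on $\Sigma_T$ by

$$
\int_{\Sigma_T}\varphi_\mu u=\int_Ky_u\,d\mu,\qquad\int_{\Sigma_T}\varphi_\xi u=\int_{\Omega_T}\xi y_u\qquad\forall u\in L^\infty(\Sigma_T).
$$

The Neumann heat kernel of the cube is positive and bounded away from its pole. Hence $0\le\varphi_\mu\le C\mu(K)$, and the state of the control $u=-1$ is at most $-\sigma$ on $K$, for some $\sigma>0$. The energy estimate gives $\|\varphi_\xi\|_{L^2}\le C\|\xi\|_{L^2}$.

Let $\mu_0$ be the $n$-dimensional Lebesgue measure on $K$, and set

$$
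J(u)=\int_{\Sigma_T}\big(\tfrac12u^2-\varphi_{\mu_0}u\big).
$$

Put $e=\varepsilon\|\xi\|_{L^2}$ and suppose that $e\le1$. By weak compactness and strict convexity, $(\mathrm P_0)$ has a unique solution $\bar u$. The value function $V$ is convex and uniformly bounded on $[-\sigma,\infty)$, so $(\mathrm P_0)$ is $q$-stable for a fixed $q$. Since $J_\xi(\bar u)\le J_\xi(0)=0$ and $\int\bar y\,d\mu_0\le0$, we have $\|\bar u\|_{L^2}\le Ce$.

Let $\mu$ be a multiplier. Taking $v=-1$ in (3.2) and using $\int\bar y\,d\mu=0$, we get $\sigma\mu(K)\le C$. Thus $\varphi_{\mu_0}-\varphi_\mu$ is uniformly bounded. Condition (3.2) also says that

$$
\bar u=\operatorname{Proj}_{[-1,1]}(\varphi_{\mu_0}-\varphi_\mu+\varepsilon\varphi_\xi).
$$

Therefore

$$
|\varphi_{\mu_0}-\varphi_\mu|\le C\big|\operatorname{Proj}_{[-1,1]}(\varphi_{\mu_0}-\varphi_\mu)\big|\le C(|\bar u|+\varepsilon|\varphi_\xi|).
$$

It follows that every smooth solution $z$ of the heat equation with zero initial value satisfies

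$$
\Big|\int_Kz\,d(\mu_0-\mu)\Big|\le Ce\,\|\partial_\nu z\|_{L^2(\Sigma_T)}.\tag{7.1}
$$

Suppose that the support of $\mu$ has $m$ points. As in the classical lower bounds for quadrature formulas, we test (7.1) with a square that vanishes at these points. Put $k=\lfloor m^{1/(n+1)}\rfloor+1$ and $x=(x',x_n)$. The trigonometric polynomials

$$
P(x',t)=\sum_{a\in\{1,\dots,k\}^{n-1}}\ \sum_{b=1}^{k^2}c_{ab}\,e^{2\pi i(a\cdot x'+bt)}
$$

form a space of dimension $k^{n+1}>m$. So one of them vanishes on the support of $\mu$ and satisfies $\int|P|^2d\mu_0=\sum|c_{ab}|^2=1$.

Choose a Gevrey function $\chi\in C_c^\infty(0,3)$, equal to $1$ on $[1,2]$, with $|\hat\chi(\omega)|\le Ce^{-|\omega|^{2/3}}$. Define

$$
z(x,t)=\sum_{j\ge0}\frac{x_n^{2j}}{(2j)!}(\partial_t-\Delta_{x'})^j\big(\chi(t)|P(x',t)|^2\big).
$$

The moduli of the Fourier coefficients of $|P|^2$ add up to at most $k^{n+1}$. Inserting the Fourier integral of $\chi$ shows that the series converges with all its derivatives, and that

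$$
\|z\|_{C^1(\bar\Omega_T)}\le Ck^{n+1}\int_{\mathbb R}|\hat\chi(\omega)|\,e^{C\sqrt{|\omega|+k^2}}\,d\omega\le Ce^{Ck}.
$$

The function $z$ solves the heat equation, vanishes near $t=0$, and equals $|P|^2$ on $K$. Inequality (7.1) now gives

$$
1\le C\varepsilon\|\xi\|_{L^2}\exp(Ck).
$$

This is impossible for $\xi=0$. If $\|\xi\|_{L^2}\le\varepsilon^{-1/2}$ and $\varepsilon$ is small, it gives $m\ge c\log^{n+1}(1/\varepsilon)$. $\square$
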